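# Sharp Nuisance Rates for Causal Inference with Right-Censored Outcomes and Many Weak Invalid Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the causal effect in a structural accelerated failure time model with right censoring and $m$ weak, possibly invalid instruments. The available limit theory asks products of nuisance errors to be $o\{(nm)^{-1/2}\}$, so each added instrument tightens the requirement. We construct a closed-form estimator that is asymptotically normal, with a consistent standard error, when these products are $o\{n^{-1/2}(1+m/\mu_n^2)^{1/2}\}$, where $\mu_n^2$ is the concentration parameter. A minimax lower bound shows that this order cannot be enlarged. Many weak instruments therefore relax the classical $n^{-1/4}$ requirement, to nearly $n^{-1/8}$ in the extreme case. The result allows $m=o(n)$ and $\sqrt m=o(\mu_n^2)$, and estimating the censoring law adds no variance term. The estimator passes the weight of each censored subject to those still at risk by a balanced rule, under which only approximation errors enter the bias. It covers Hölder smoothness above a quarter of the dimension under any covariate distribution, as well as dense linear pleiotropy with additive censoring hazards.

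## 1 Introduction

### 1.1 Motivation

Mendelian randomization studies of disease onset face censored outcomes, individually weak variants and pleiotropy at the same time. Bu, Su, Zhao and Liu (2025) treat all three in a structural accelerated failure time (AFT) model identified by heteroscedasticity of the exposure. Their main result, Theorem 2, states that a generalized empirical likelihood (GEL) estimator is asymptotically normal.

That theorem requires $m^3/n\to0$, bounded $m/\mu_n^2$, and regression estimators with error $o\{(nm)^{-1/4}\}$. The censoring survival function must have more than $3d/2$ derivatives in its $d$ conditioning variables. Its estimation error $\kappa$ must satisfy $\sqrt{nm}\,\kappa/\mu_n\to0$. Even at the parametric rate $\kappa\asymp n^{-1/2}$, this forces $m/\mu_n^2\to0$.

The nuisance functions become harder to learn as $m$ grows, while these conditions ask that they be learned faster. We determine how much accuracy is needed.

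### 1.2 Related work

Identification by heteroscedasticity is due to Lewbel (2012) and Tchetgen Tchetgen et al. (2021). Ye et al. (2024) combined it with the many weak moment theory of Newey and Windmeijer (2009). Wang, Chan and Ye (2025) allow general nonparametric nuisances, with $m=O(\mu_n^2)$ and second-order remainders of order $o\{(nm)^{-1/2}\}$ in each moment. Bu et al. (2026) use an orthogonal censoring adjustment with local Kaplan–Meier estimators and GEL, for moments built from instrument interactions. The strength condition $\sqrt m=o(\mu_n^2)$ is familiar from linear instrumental variable models (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

Replacing estimation errors by approximation errors is the idea behind higher-order influence functions (Robins et al., 2008). See also Newey and Robins (2018) and Chernozhukov and Shi (2026). Robins et al. (2009) established the quarter-dimension lower bound for a mean with missing data. Balakrishnan et al. (2023) proved lower bounds that assume only a given nuisance accuracy. Our lower bound follows their mixture method. Dobriban et al. (2026) and Aronow and Lopatto (2026) study variance estimation under rough designs.

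The estimator borrows three devices:

- the redistribution algorithm of Efron (1967);
- the inverse Hadamard square of a residual matrix (Hartley et al., 1969; Cattaneo et al., 2018; Chao et al., 2023);
- split-sample instruments (Angrist and Krueger, 1995).

Censoring weights from additive hazards appear in Satten et al. (2001). Balancing weights for censored data appear in Kallus and Santacatterina (2018) and Pham et al. (2023).

### 1.3 Our contributions

1. **A sharp nuisance condition.** Products of errors of order $o\{n^{-1/2}(1+m/\mu_n^2)^{1/2}\}$ suffice for Wald inference (Theorem 1, Corollary 1). If the product of the two censoring-related errors has larger order, no estimator attains the same rate of convergence (Theorem 2).

2. **Balanced redistribution.** We give a censoring adjustment whose bias is an integrated product of two approximation errors. It yields smoothness thresholds that decrease with $m/\mu_n^2$ (Corollary 2). In dense linear models it needs no nuisance rate (Corollary 3).

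3. **A wider regime with no censoring correction to the variance.** The theory covers $m=o(n)$ and $\sqrt m=o(\mu_n^2)$. The limit is the one our procedure would have with all nuisance functions known.

### 1.4 Organization

Sections 2 and 3 give the model and the moment condition. Section 4 defines the estimator, Section 5 states the results, and Section 6 discusses limitations. Proofs are in the Supplementary Material.

## 2 Problem Setup

Let $T$ and $C$ be the log event and log censoring times, with $Y=\min(T,C)$ and $\delta=I(T\le C)$. Let $A$ be the exposure, $Z\in\mathbb R^m$ the candidate instruments and $X$ the covariates. Put $V=(Z,X)$ and $W=(A,Z,X)$. We observe $n$ independent copies of $(Y,\delta,W)$, whose law may change with $n$.

The structural model of Bu et al. (2025) is
$$
T=\beta_0A+\alpha(V)+\omega_T(X,U)+\epsilon,\qquad 
\mathbb E(A\mid V,U)=\gamma(V)+\omega_A(X,U). \tag{1}
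$$
Here $U$ is unobserved, $Z\perp U\mid X$, and $\mathbb E(\epsilon\mid W,U)=0$. The unrestricted function $\alpha$ allows every instrument to be invalid.

Define
$$
f=\mathbb E(Z\mid X),\qquad h_1=\mathbb E(A\mid V),\qquad h_2=\mathbb E(T\mid V),
$$
with residuals $R_Z=Z-f$, $R_A=A-h_1$ and $R_T=T-h_2$. Also define
$$
h_3=\mathbb E(R_AR_T\mid X),\qquad h_4=\mathbb E(R_A^2\mid X),\qquad Q_t=\mathbb E(T\mid W,T\ge t).
$$

Throughout, $B$ is a fixed constant and $\lesssim$ hides constants that do not depend on $n$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\circ$ is the entrywise product. The sequence $\tau_n\to\infty$ may diverge arbitrarily slowly.

**Assumption 1 (Censoring).** $T\perp C\mid W$. For a non-atomic probability measure $\nu$ on $\mathbb R$ and a hazard $0\le\lambda_t(W)\le B$,
$$
G(t\mid W)=P(C>t\mid W)=\exp\Big\{-\int_{-\infty}^t\lambda_s(W)\,\nu(ds)\Big\}.
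$$

This includes positivity, since $G\ge e^{-B}$. Censoring times beyond the support of $T$ can be recoded as $+\infty$ without changing the data.

**Assumption 2 (Moments).**

(i) $|\beta_0|\le B$. For an even $q\ge8$ and $\nu$-almost every $t$, the quantities $\mathbb E(R_A^q\mid V)$, $\mathbb E(R_T^8\mid V)$ and $\mathbb E\{(T-Q_t)^8\mid W,T\ge t\}$ are at most $B$.

(ii) $\|\mathbb ER_ZR_Z^\top\|\le B$, and $\mathbb E\{\exp(v^\top R_Z)\mid X\}\le\exp(\tau_n^2\|v\|^2)$ for all $v$.

Part (ii) holds, with a constant in place of $\tau_n$, for bounded variants that are conditionally independent in blocks of bounded size.

## 3 Identification under the Structural AFT Model

We use only the following consequence of (1).

**Assumption 3 (Identification).** $\mathbb E\{R_A(T-\beta_0A)\mid Z,X\}$ does not depend on $Z$.

Let $J_t=I(Y\ge t)$, $\mathcal N(t)=I(Y\le t,\delta=0)$ and $d\mathcal M=d\mathcal N-J_t\lambda_t\,d\nu$. The doubly robust transformation of the outcome (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007) is
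$$
T^\circ=\frac{\delta Y}{G(Y\mid W)}+\int\frac{Q_t}{G(t\mid W)}\,d\mathcal M(t).
$$
Put $s_T=R_A(T^\circ-h_2)$, $s_A=R_A^2$, $e_T=s_T-h_3$ and $e_A=s_A-h_4$. The moment function is
$$
\psi(\beta)=R_Z(e_T-\beta e_A).
$$
Write $\psi=\psi(\beta_0)$, $\Sigma=\mathbb E\psi\psi^\top$ and $\Gamma=\mathbb E(R_Ze_A)$. The next facts are standard for this transformation.

**Proposition 1.** Under Assumptions 1–3, $\mathbb E\psi(\beta)=(\beta_0-\beta)\Gamma$. The moment function of Bu et al. (2025), evaluated at $f,h_1,\dots,h_4$ and $G$, has the same mean. Its covariance $\Sigma_0$ at $\beta_0$ satisfies $\Sigma\preceq\Sigma_0$.

Hence $\beta_0$ is identified when $\Gamma\ne0$. Our concentration parameter
$$
\mu_n^2=n\Gamma^\top\Sigma^{-1}\Gamma
$$
is at least as large as theirs.

## 4 Estimation via Balanced Redistribution

Fix $L\ge4$ and split the sample into $L$ folds of size $N=n/L$. In Sections 4.1 and 4.2 we work inside one fold and identify each function with its vector of $N$ values. Write $|x|_p=(N^{-1}\sum_i|x_i|^p)^{1/p}$.

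### 4.1 Working functions and smoothers

Choose nonrandom working functions $\tilde f,\tilde h_1,\dots,\tilde h_4,\tilde\lambda_t,\tilde Q_t$, with $|\tilde\lambda_t|\le B$. They may be zero, or fits from an independent sample on which we condition.

A *smoother* is a symmetric matrix $H$ with $0\preceq H\preceq I$ and leverage $\ell(H)=\max_iH_{ii}\le1/4$. The choice $H=0$ is allowed. With $M=I-H$, define
$$
K_H(u)=M\operatorname{diag}\{(M\circ M)^{-1}u\}M,\qquad 
\mathcal C_H(x,y)=(M\circ M)^{-1}(Mx\circ My).
$$
The inverse exists by Lemma 1. The matrix $K_H(u)$ has diagonal $u$ and annihilates every vector that $H$ reproduces. Also $x^\top K_H(u)y=u^\top\mathcal C_H(x,y)$.

We use three smoothers:

- $H_X$, a function of the $X_i$;
- $H_V$, a function of the $V_i$;
- $H_t$, defined on the risk set $\{i:Y_i\ge t\}$ as a function of the $W_i$ in that set.

Subscripts $X,V,t$ denote the corresponding $M$, $K$ and $\mathcal C$. Objects defined on the risk set are extended by zero.

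### 4.2 Moments within a fold

*(i) Censoring.* Starting from any weight vector $u_{-\infty}$, solve the linear equation
$$
du_t=-K_t(u_{t-})\{d\mathcal N(t)-\tilde\lambda_t\,\nu(dt)\}. \tag{2}
$$
When subject $i$ is censored, its weight drops to zero and is passed to the rest of the risk set. Define the synthetic outcome vector $T^*$ by requiring, for every $u_{-\infty}$,
$$
u_{-\infty}^\top T^*=u_\infty^\top Y-\int\tilde Q_t^\top du_t. \tag{3}
$$
If $u_{-\infty}$ is a bounded function of the $W_i$, identity (S3) below gives
$$
\mathbb E\{u_{-\infty}^\top(T^*-T)\}
=-\int\mathbb E\{(Q_t-\tilde Q_t)^\top K_t(u_{t-})(\lambda_t-\tilde\lambda_t)\}\,d\nu.
$$
The bias vanishes if $H_t$ reproduces either working error. With $H_t=0$, (3) is the usual augmented inverse weighting. With equal initial weights, zero working functions and the averaging smoother, (2) is Efron's algorithm.

*(ii) Individual covariances.* Set
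$$
\hat s_T=\mathcal C_V(A-\tilde h_1,\;T^*-\tilde h_2),\qquad 
\hat s_A=\mathcal C_V(A-\tilde h_1,\;A-\tilde h_1).
$$

*(iii) Covariate adjustment.* Let $\tilde{\mathbf Z}$ have rows $Z_i-\tilde f(X_i)$, and set
$$
\hat\Psi=N^{-1}\tilde{\mathbf Z}^\top K_X(\mathbf 1)(\hat s_T-\tilde h_3),\qquad 
\hat\Gamma=N^{-1}\tilde{\mathbf Z}^\top K_X(\mathbf 1)(\hat s_A-\tilde h_4).
$$
Let $\hat R_i$ be the rows of $\hat{\mathbf R}=M_X\tilde{\mathbf Z}$. Let $\hat e_T$ and $\hat e_A$ be $M_X(\hat s_T-\tilde h_3)$ and $M_X(\hat s_A-\tilde h_4)$, clipped entrywise to $[-\tau_n,\tau_n]$.

### 4.3 Combining the folds

Write $\hat\Psi_l,\hat\Gamma_l$ for the moments of fold $l$. For each ordered pair $l\ne k$, fix two further folds $a,b$ and compute
$$
\tilde\beta=\frac{\hat\Gamma_a^\top\hat\Psi_b}{\hat\Gamma_a^\top\hat\Gamma_b},\qquad 
\hat e_i=\hat e_{T,i}-\tilde\beta\hat e_{A,i},
$$
$$
\hat\Sigma=\frac1N\sum_{i\in a}\hat R_i\hat R_i^\top\hat e_i^2,\qquad 
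\hat\Pi=\Big(\frac1N\sum_{i\in a}\hat R_i\hat R_i^\top\hat e_{A,i}\hat e_i\Big)\hat\Sigma^{-1}.
$$
As in continuous updating, we remove from the Jacobian its regression on the moment:
$$
\hat D_{lk}=\hat\Sigma^{-1}\{\hat\Gamma_l-\hat\Pi(\hat\Psi_l-\tilde\beta\hat\Gamma_l)\},\qquad 
\hat D_k=\frac1{L-1}\sum_{l\ne k}\hat D_{lk}.
$$
The estimator and its standard error are given by
$$
\hat\beta=\frac{\sum_k\hat D_k^\top\hat\Psi_k}{\sum_k\hat D_k^\top\hat\Gamma_k},\qquad 
\widehat{\mathrm{se}}^{\,2}=\frac{\sum_k\hat D_k^\top\hat\Sigma\hat D_k}{N(\sum_k\hat D_k^\top\hat\Gamma_k)^2}. \tag{4}
$$
Any one of the matrices $\hat\Sigma$ may be used in the second formula.

## 5 Asymptotic Properties

### 5.1 Consistency and asymptotic normality

Put $\Pi=\mathbb E(R_Ze_A\psi^\top)\Sigma^{-1}$, $g=R_Ze_A-\Gamma-\Pi\psi$ and $\Lambda=\mathbb Egg^\top$. Define
$$
\mathcal V_n=\frac{\operatorname{tr}(\Sigma^{-1}\Lambda)}{\mu_n^2},\qquad 
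\omega_n=\Big(1+\frac m{\mu_n^2}\Big)^{1/2}.
$$
Here $\mathcal V_n$ is the Newey–Windmeijer variance term, the counterpart of $V_1$ in Bu et al. (2025).

**Assumption 4 (Many weak moments).** $\Sigma\succeq I/B$, $\ \sqrt m/\mu_n^2\to0$, and $m/\mu_n^2\le B(1+\mathcal V_n)$.

The last condition holds if $m/\mu_n^2$ is bounded, or if $\operatorname{tr}\Lambda\gtrsim m$.

Nuisance errors enter through the following triples $(H,\rho,\chi)$. In the first row, $t\sim\nu$ is drawn independently of the data.

| $H$ | $\rho$ | $\chi$ |
|---|---|---|
| $H_t$ | $\lambda_t-\tilde\lambda_t$ | $Q_t-\tilde Q_t$ |
| $H_V$ | $h_1-\tilde h_1$ | $h_1-\tilde h_1$ or $h_2-\tilde h_2$ |
| $H_X$ | $v^\top(f-\tilde f)$ with $\lVert v\rVert\le1/\tau_n$ | $h_3-\tilde h_3$ or $h_4-\tilde h_4$ |

With suprema over these triples, let
$$
\varepsilon_n^4=\mathbb E\sup\{\ell(H)^{1/2}+|M\rho|_4+|M\chi|_4\}^4,\qquad 
\pi_n(p)^4=\mathbb E\sup|M\rho\circ M\chi|_p^4.
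$$
These quantities measure only the part of each working error that the smoother fails to reproduce. They contain no noise from fitting the smoother.

**Assumption 5 (Nuisance accuracy).**

(i) Almost surely every pair $(H,\rho)$ is *stable*: $|M\operatorname{diag}(M\rho)x|_4\le B|x|_4$ for all $x$.

(ii) $\tau_n^8(\varepsilon_n+m/n)\to0$.

(iii) One of the following holds:

- (a) $\tau_n^8\sqrt n\,\pi_n(4/3)\to0$;
- (b) $\tau_n^8\sqrt n\,\pi_n(2)=o(\min\{\omega_n,\ \mu_nn^{-1/q}\})$.

In (b), the factor $n^{-1/q}$ may be omitted if $R_A$ is bounded and $H_t=H_V=0$.

**Theorem 1.** Under Assumptions 1–5, $\hat\beta-\beta_0\to0$ in probability, and
$$
\frac{\mu_n(\hat\beta-\beta_0)}{\{1+\frac L{L-1}\mathcal V_n\}^{1/2}}\xrightarrow{d}N(0,1),\qquad 
\frac{\hat\beta-\beta_0}{\widehat{\mathrm{se}}}\xrightarrow{d}N(0,1).
$$

The rate of convergence is $\omega_n/\mu_n$. The factor $L/(L-1)$ has no effect when $m=o(\mu_n^2)$. If the assumptions hold for each fixed $L$, a diagonal argument removes this factor along some $L_n\to\infty$.

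The proof expands each pair $(l,k)$ separately, and the leading terms do not involve the working functions. These may therefore be fitted for each pair on the remaining $L-4$ folds. Assumption 5 must then hold conditionally on the fits, with probability tending to one.

The reason for the threshold is as follows. Sampling noise in $\hat\Psi$ has order $n^{-1/2}$ in each of $m$ directions. We show that the whole bias vector has norm about $\pi_n$, with no factor $\sqrt m$. Since $\|\Gamma\|\asymp\mu_n/\sqrt n$, the bias moves $\hat\beta$ by about $\sqrt n\,\pi_n/\mu_n$. This is negligible against $\omega_n/\mu_n$ when $\sqrt n\,\pi_n=o(\omega_n)$.

### 5.2 Three classes of nuisance functions

The first corollary applies to any learner, including neural networks. Let $r_1,\dots,r_4$ be the $L^4(P)$ errors of $\tilde h_1,\dots,\tilde h_4$. Let $r_f$ be the $L^4(P)$ norm of $\|f-\tilde f\|$. Let $r_\lambda,r_Q$ be the suprema over $t$ of the $L^4(P)$ errors of $\tilde\lambda_t,\tilde Q_t$.

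**Corollary 1 (Arbitrary learners).** Let Assumptions 1–4 hold with a constant in place of $\tau_n$, and let $m=o(n)$. Suppose that $R_A$, $\|f-\tilde f\|$ and the other working errors are bounded. Suppose that all the errors $r$ tend to zero, and
$$
r_\lambda r_Q+r_1(r_1+r_2)+r_f(r_3+r_4)=o\left(\sqrt{\frac{1+m/\mu_n^2}{n}}\right). \tag{5}
$$
Then the conclusions of Theorem 1 hold with all smoothers zero and $\tau_n\to\infty$ slowly enough.

For example, if $m=n^{0.9}$ and $\mu_n^2=n^{0.5}$, errors $o(n^{-0.15})$ suffice. The expression $(nm)^{-1/4}$ equals $n^{-0.475}$ there.

Write $\zeta=s+r$, with $s$ an integer and $0<r\le1$. The Hölder ball of order $\zeta$ on $[0,1]^d$ consists of functions whose partial derivatives up to order $s$ are bounded by $B$, and whose derivatives of order $s$ are $r$-Hölder with constant $B$. A function has *relative smoothness* $\alpha\in(0,1]$ if it lies in such a ball with $\zeta\ge\alpha d$.

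**Corollary 2 (Hölder classes, any design).** Let Assumptions 1–4 hold with $\tau_n=\log n$, bounded $R_A$ and $m\le n/\log^9n$. Suppose that the nuisance functions depend on $W$, $V$ and $X$ through known summaries in unit cubes of dimension $o(\log n)$.

Let $\lambda_t$, $Q_t$, $h_j$ and $v^\top f$ have fixed relative smoothness $\alpha_\lambda,\alpha_Q,\alpha_j,\alpha_f$, for all $t$ and all $\|v\|\le1/\tau_n$. Suppose that
$$
\min\{\alpha_\lambda+\alpha_Q,\ 2\alpha_1,\ \alpha_1+\alpha_2,\ \alpha_f+\alpha_3,\ \alpha_f+\alpha_4\}
>\frac12-\liminf_n\frac{\log\omega_n}{\log n}. \tag{6}
$$
Then the conclusions of Theorem 1 hold with zero working functions and the smoothers of Section S4.2. These smoothers do not depend on the smoothness.

Relative smoothness above $1/4$ always suffices, and less is needed when $m/\mu_n^2$ grows polynomially. No density is assumed, so discrete genotypes are covered.

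If $W\in[0,1]^d$ with $d=o(\log n)$, the summaries can be the variables themselves. In that case Hoeffding's lemma gives the exponential bound in Assumption 2(ii). Smoothness of each $f_j$ also implies that of $v^\top f$, because $\|v\|_1\le1$.

**Corollary 3 (Dense linear models).** Let Assumptions 1–4 hold with a constant in place of $\tau_n$. Let $m=o(n)$, and let $\nu$ be supported on $(-\infty,t_0]$.

Suppose that $\lambda_t$ is linear in features $b_W(W)$, that $h_1,h_2$ are linear in $b_V(V)$, and that $f,h_3,h_4$ are linear in $b_X(X)$. Each feature vector $b$ has dimension at most $k=o(n)$, with $\|b\|^2\le Bk$ and $\mathbb E(v^\top b)^4\le B\|v\|^4$. The second-moment matrices of $J_{t_0}b_W$, $b_V$ and $b_X$ are at least $I/B$.

Use least-squares projections as smoothers, any $\tilde Q_t$ with $r_Q\to0$, and zero for the other working functions. Then the conclusions of Theorem 1 hold for $\tau_n\to\infty$ slowly enough.

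No sparsity is assumed, and both $k/n$ and $r_Q$ may vanish arbitrarily slowly.

### 5.3 Sharpness

**Theorem 2.** Let $\eta_n\in(0,1]$ and $\sqrt m=o(n\eta_n^2)$. In each case below there are classes $\mathcal P_n$ of laws that satisfy (1) and Assumptions 1–4. In these classes $W$ and $T$ are bounded, $\mu_n\asymp\sqrt n\,\eta_n$, and $f,h_1,\dots,h_4$ are known constants. For some $c>0$ and all large $n$, every estimator $\check\beta$ satisfies
$$
\sup_{P\in\mathcal P_n}P\Big(|\check\beta-\beta_0|\ge c\min\Big\{1,\frac{\sqrt n\,\varrho_n}{\mu_n}\Big\}\Big)\ge\frac14.
$$

(i) Let $r_\lambda,r_Q\in(0,1]$ be any sequences. The classes can be chosen so that $\lambda_t$ and $Q_t$ are uniformly within $r_\lambda$ and $r_Q$ of fixed working functions, with $\varrho_n=r_\lambda r_Q$.

(ii) Let $m$ and the dimension of $X$ be fixed, and let $\bar\alpha=\alpha_\lambda+\alpha_Q<1/2$. The classes can be chosen so that $\lambda_t$ and $Q_t$ have relative smoothness $\alpha_\lambda$ and $\alpha_Q$ in $W$, with $\varrho_n=n^{-2\bar\alpha/(1+2\bar\alpha)}$.

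If $\sqrt n\,\varrho_n/\omega_n\to\infty$, this bound has larger order than $\omega_n/\mu_n$. Part (i) thus shows that the right side of (5) has the best possible order throughout our range of $(m,\mu_n)$. Part (ii) shows that the constant $1/2$ in (6) cannot be lowered.

### 5.4 Comparison with existing GEL theory

In the table, $d$ is the dimension of the relevant conditioning variable.

| | Bu et al. (2025), Theorem 2 | This paper |
|---|---|---|
| Instruments | $m^3=o(n)$ | $m=o(n)$ |
| Strength | $m=O(\mu_n^2)$ and $\sqrt{nm}\,\kappa=o(\mu_n)$ | $\sqrt m=o(\mu_n^2)$ |
| Common nuisance rate | $o\{(nm)^{-1/4}\}$ | $o\{n^{-1/4}(1+m/\mu_n^2)^{1/4}\}$ |
| Smoothness for censoring | above $3d/2$ for $G$ | sum above $d/2$ for $\lambda_t,Q_t$, or less by (6) |
| Variance term for estimating $G$ | present | absent |

The two sets of regularity conditions are not nested. We use conditional eighth moments, sub-Gaussian instruments, and $L^4$ errors in Corollary 1. We also need some accuracy or smoothness for $Q_t$. Our results concern the estimator (4) and make no claim about their GEL estimator.

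## 6 Discussion

With many weak moments, noise accumulates across instruments and nuisance bias need not. The permissible product of nuisance errors therefore grows with $m/\mu_n^2$, and (5) gives its sharp order.

Several questions remain. We have proved sharpness of (6) only for fixed $m$. We do not establish a semiparametric efficiency bound. Positivity of $G$ is still required, which is restrictive when follow-up is short. We have not studied finite-sample performance, and the tuning in Section S4.2 is chosen for the proof.

---

# Supplementary Material

## S1 Proof of Proposition 1

Let $\mathcal F_t$ be generated by the $W_i$, any independent randomization, and the follow-up observed through $t$. Assumption 1 gives two facts used throughout.

**(F1)** The $\mathcal M_i$ are orthogonal martingales, with $d\langle\mathcal M_i\rangle=J_{t,i}\lambda_{t,i}\,d\nu$, for $\mathcal F_t$ enlarged by all the $T_i$.

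**(F2)** Given $\mathcal F_{t-}$, the entries of $\xi_t=J_t\circ(T-Q_t)$ are independent and centered, with bounded eighth moments.

Fact (F2) holds because the history of a subject at risk reveals only $W$, $T\ge t$ and $C\ge t$.

Direct integration gives $\int G^{-1}d\mathcal M=1-\delta/G(Y\mid W)$. Hence
$$
T^\circ=T-\int\xi_tG^{-1}\,d\mathcal M. \tag{S1}
$$
By (F1), $\mathbb E(T^\circ\mid W,T)=T$. Since $\mathbb E(R_Z\mid X)=0$ and $\mathbb E(R_A\mid V)=0$, Assumption 3 gives
$$
\mathbb E\psi=\mathbb E[R_Z\,\mathbb E\{R_A(T-\beta_0A)\mid V\}]=0.
$$
Linearity in $\beta$ proves the first claim.

The moment of Bu et al. (2025) replaces $Q_t$ by $\mathbb E(T\mid W)$ in $T^\circ$. This adds $\int\{\mathbb E(T\mid W)-Q_t\}G^{-1}d\mathcal M$ to $T^\circ$. Given $W$, the added term is centered and uncorrelated with $T$ by (F1). It is uncorrelated with the integral in (S1) by (F1) and (F2). The mean is therefore unchanged, and $\Sigma_0\succeq\Sigma$. ∎

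Since $\mathcal N$ jumps at most once, (S1) also gives $\mathbb E\{(T^\circ-T)^8\mid W\}\lesssim1$. Consequently
$$
\mathbb E(e_T^4+e_A^4\mid V)\lesssim1. \tag{S2}
$$
Under Assumption 4, it follows that $\Sigma^{\pm1},\Gamma,\Pi,\Lambda$ are bounded in norm and that $n\|\Gamma\|^2\asymp\mu_n^2\lesssim n$.

## S2 Some useful lemmas

Lemmas 3–6 concern a single fold and use the assumptions of Theorem 1.

**Lemma 1.** Let $H$ be a smoother. Put $\bar u=(M\circ M)^{-1}u$, $K=K_H(u)$, and let $r_j$ be the Euclidean norm of column $j$ of $K$. Then:

1. $|\bar u|_p\le4|u|_p$ for $1\le p\le\infty$.
2. $\|K-\operatorname{diag}u\|_F^2\le64N\ell(H)|u|_2^2$ and $|r|_4\le4|u|_4$.
3. $|Kx|_2\le4|u|_4|Mx|_4$ and $|x^\top Ky|\le4N|u|_4|Mx\circ My|_{4/3}$.
4. If $(H,\rho)$ is stable, then $|K\rho|_4\le4B|u|_4$ and $|M\rho|_\infty\le4B/3$.

*Proof.* The symmetric matrix $I-M\circ M=2\operatorname{diag}(H_{ii})-H\circ H$ has absolute row sums at most $2H_{ii}+(H^2)_{ii}\le3/4$. A Neumann series proves invertibility and part 1.

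With $D=\operatorname{diag}\bar u$, we have $K-D=-DH-HDM$ and $\|DH\|_F^2\le\ell(H)\|\bar u\|^2$. The matrix $K-\operatorname{diag}u$ is the off-diagonal part of $K-D$, which gives the Frobenius bound. Also $r_j^2\le\sum_iM_{ij}^2\bar u_i^2$, and $M\circ M$ has row and column sums at most one. Jensen's inequality gives $|r|_4\le|\bar u|_4$.

Part 3 is Hölder's inequality. For part 4, use $K\rho=M\operatorname{diag}(M\rho)\bar u$. For the last bound, apply stability to coordinate vectors and use $M_{jj}\ge3/4$. ∎

**Lemma 2.** Condition on $H,u,\rho,\chi$. Suppose that the pairs $(x_i,y_i)$ are then independent and centered, with bounded fourth moments. For $K=K_H(u)$,
$$
(x+\rho)^\top K(y+\chi)=\sum_iu_ix_iy_i+\rho^\top K\chi+\mathrm{rem},
$$
where
$$
\mathbb E\,\mathrm{rem}^2\lesssim N|u|_4^2\{\ell(H)+|M\rho|_4^2+|M\chi|_4^2\}.
$$
If $(H,\rho)$ is stable, then also $\mathbb E|K(x+\rho)|_4^4\lesssim|u|_4^4$.

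*Proof.* The remainder is $\sum_{i\ne j}K_{ij}x_iy_j+x^\top K\chi+y^\top K\rho$. Up to constants, the second moments of these terms are at most $\|K-\operatorname{diag}u\|_F^2$, $\|K\chi\|^2$ and $\|K\rho\|^2$. Independence also gives $\mathbb E(Kx)_j^4\lesssim r_j^4$. Apply Lemma 1. ∎

In the next two lemmas, $p\in\mathbb R^N$ is a function of the $V_i$ and of independent randomization, and $\Theta=(\mathbb E|p|_4^4)^{1/2}$. Start (2) at $u_{-\infty}=K_V(p)(A-\tilde h_1)$. By linearity, $u_t=\Phi_tp$ for a random matrix $\Phi_t$ that does not depend on $p$.

**Lemma 3.** Uniformly in $t$, $\ \mathbb E|u_t|_4^4\lesssim\Theta^2$ and $\mathbb E\|\Phi_t\|^q\lesssim N$. If $R_A$ is bounded and $H_t=H_V=0$, then $\|\Phi_t\|\lesssim1$.

*Proof.* Equation (2) has bounded coefficients and at most $N$ jumps, so all expectations below are finite.

*Fourth moments.* Lemma 2 gives the bound at $t=-\infty$. Write $K=K_t(u_{t-})$ and $\rho=\lambda_t-\tilde\lambda_t$. We use
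$$
(x-y)^4-x^4\le-4x^3y+8x^2y^2+3y^4.
$$
The drift of $\sum_ju_j^4$ with respect to $\nu$ is then at most
$$
-4\sum_ju_j^3(K\rho)_j+B\sum_j(8u_j^2r_j^2+3r_j^4)\lesssim\sum_ju_j^4,
$$
by Lemma 1 and Hölder's inequality. Gronwall's inequality proves the first claim.

*Operator norm.* Put $S=\Phi\Phi^\top$ and $j=q/2$. Initially,
$$
\Phi_{-\infty}=M_V\operatorname{diag}\{M_V(A-\tilde h_1)\}(M_V\circ M_V)^{-1}.
$$
Thus $\mathbb E\operatorname{tr}S_{-\infty}^j\le4^qN\,\mathbb E|M_V(A-\tilde h_1)|_q^q\lesssim N$. The last step uses the Marcinkiewicz–Zygmund inequality and Lemma 1(4).

Let $P_i=M_t\operatorname{diag}(M_{t,\cdot i})(M_t\circ M_t)^{-1}$, where $M_{t,\cdot i}$ is column $i$ of $M_t$. Then
$$
d\Phi=-\sum_iP_i\Phi_{t-}(d\mathcal N_i-\tilde\lambda_i\,d\nu).
$$
Because $\sum_i\operatorname{diag}(M_{t,\cdot i})^2\preceq I$, both $\sum_iP_i^\top P_i$ and $\sum_iP_iP_i^\top$ are at most $16I$. Lemma 1(4) gives $\|\sum_i\rho_iP_i\|\lesssim1$.

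Write $(I-P_i)^\top(I-P_i)=I+E_i$. For positive semidefinite $S,S'$, the inequality of Lieb and Thirring (1976) states that $\operatorname{tr}\{(SS')^j\}\le\operatorname{tr}(S^jS'^j)$. After a jump of subject $i$, the value of $\operatorname{tr}S^j$ is therefore at most $\operatorname{tr}\{S^j(I+E_i)^j\}$.

Since $\|P_i\|\le4$, there are constants $c_q,c_q'$ with
$$
(I+E_i)^j\preceq I+jE_i+c_qE_i^2\preceq I-j(P_i+P_i^\top)+c_q'(P_i^\top P_i+P_iP_i^\top).
$$
Adding the motion between jumps, the drift of $\operatorname{tr}S^j$ is at most
$$
\operatorname{tr}\Big[S^j\Big\{-j\sum_i\rho_i(P_i+P_i^\top)+32Bc_q'I\Big\}\Big]\lesssim\operatorname{tr}S^j.
$$
Gronwall's inequality and $\|\Phi\|^q\le\operatorname{tr}S^j$ prove the second claim.

In the last case, $\Phi_t$ is diagonal, with entries bounded by $e^B|A_i-\tilde h_{1,i}|\lesssim1$. ∎

When the last case of Lemma 3 applies, read $N^{1/q}$ as $1$ below.

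**Lemma 4.** We have $\hat s_T-s_T=\Delta'+\Delta''$, where for every $p$ as above
$$
\mathbb E(p^\top\Delta')^2\lesssim N\varepsilon_n^2\Theta,\qquad 
\mathbb E(p^\top\Delta'')^2\lesssim N^2\pi_n(4/3)^2\Theta,\qquad 
\mathbb E|\Delta''|_2\lesssim N^{1/q}\pi_n(2).
$$
The same holds for $\hat s_A-s_A$.

*Proof.* Write $K_t=K_t(u_{t-})$, $\rho_t=\lambda_t-\tilde\lambda_t$ and $\chi_t=Q_t-\tilde Q_t$. Define
$$
u^\circ_{t,i}=u_{-\infty,i}\,\frac{1-\mathcal N_i(t)}{G(t\wedge Y_i\mid W_i)},\qquad 
\Xi_t=K_t-\operatorname{diag}(J_t\circ u^\circ_{t-}).
$$
Then $d(u-u^\circ)=-\Xi_t\,d\mathcal M-K_t\rho_t\,d\nu$.

Censored subjects have final weight zero, so $u_\infty^\top Y=u_\infty^\top T$. Hence (3) reads $u_{-\infty}^\top(T^*-T)=\int(T-\tilde Q_t)^\top du_t$. Subtracting (S1) gives
$$
\begin{aligned}
u_{-\infty}^\top(T^*-T^\circ)={}&-\int\xi_t^\top\Xi_t\,d\mathcal M-\int\chi_t^\top K_t\,d\mathcal M\\
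&-\int\xi_t^\top K_t\rho_t\,d\nu-\int\chi_t^\top K_t\rho_t\,d\nu.
\end{aligned}\tag{S3}
$$

Lemmas 1 and 3 and the Cauchy–Schwarz inequality give
$$
\int\mathbb E\big\{\|K_t-\operatorname{diag}(J_t\circ u_{t-})\|_F^2+\|K_t\rho_t\|^2+\|K_t\chi_t\|^2\big\}\,d\nu\lesssim N\varepsilon_n^2\Theta. \tag{S4}
$$
By (F1) and (S4),
$$
\mathbb E\|u_t-u_t^\circ\|^2\lesssim N\varepsilon_n^2\Theta+\int_{-\infty}^t\mathbb E\|u_s-u_s^\circ\|^2\,\nu(ds).
$$
Gronwall's inequality then gives $\int\mathbb E\|\Xi_t\|_F^2\,d\nu\lesssim N\varepsilon_n^2\Theta$.

The matrices $\Xi_t$ and $K_t$ are $\mathcal F_{t-}$-measurable. By (F2),
$$
\mathbb E\|\Xi_t\xi_t\|^2\lesssim\mathbb E\|\Xi_t\|_F^2,\qquad 
\mathbb E(\xi_t^\top K_t\rho_t)^2\lesssim\mathbb E\|K_t\rho_t\|^2.
$$
Use (F1) for the first two terms of (S3) and Jensen's inequality for the third. All three are centered, with second moments $\lesssim N\varepsilon_n^2\Theta$.

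Next,
$$
p^\top\hat s_T=u_{-\infty}^\top(T^*-T^\circ)+(A-\tilde h_1)^\top K_V(p)(T^\circ-\tilde h_2).
$$
Apply Lemma 2 to the last term, conditionally on the $V_i$ and $p$. Set
$$
\Delta''=\mathcal C_V(h_1-\tilde h_1,\;h_2-\tilde h_2)-\int\Phi_{t-}^\top\mathcal C_t(\chi_t,\rho_t)\,d\nu.
$$
What remains in $p^\top\Delta'$ is the first three terms of (S3) and the remainder of Lemma 2. This proves the first bound.

The second bound follows from Lemma 1(3) and the fourth-moment bound in Lemma 3. The third follows from $|\mathcal C_H(\chi,\rho)|_2\le4|M\chi\circ M\rho|_2$ and the operator bound in Lemma 3. For $\hat s_A$, the censoring terms are absent. ∎

Let $\mathbf R$ have rows $R_{Z,i}$. We use the following consequence of Hsu, Kakade and Zhang (2012, Theorem 2.1). If $\mathbb Ee^{a^\top x}\le e^{\sigma^2\|a\|^2/2}$ for all $a$, and $\|P\|\le1$, then $\|Px\|\le\sigma(\|P\|_F+\sqrt{2t})$ with probability at least $1-e^{-t}$.

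Apply this to $x=\mathbf Rv$, given the $X_i$, over a $1/2$-net of at most $5^m$ unit vectors $v$. For any contraction $P$ depending only on the $X_i$, and an absolute constant $c_1$,
$$
\Pr\{\|P\mathbf R\|>c_1\tau_n(\|P\|_F+\sqrt m+t)\}\le e^{-t^2}. \tag{S5}
$$
Now $\hat{\mathbf R}-\mathbf R=M_X(\tilde{\mathbf Z}-\mathbf R)-H_X\mathbf R$ and $\|H_X\|_F^2\le N\ell(H_X)$. Therefore
$$
\|\mathbf R\|=O_p(\tau_n\sqrt N),\qquad 
\|\hat{\mathbf R}-\mathbf R\|=O_p\{\tau_n(\sqrt N\varepsilon_n+\sqrt m)\}. \tag{S6}
$$

For a random vector $x$, write $[x]=\|\mathbb Exx^\top\|^{1/2}$. Note that $\|x\|=O_p(\sqrt m\,[x])$.

**Lemma 5.** Each of the vectors
$$
\sqrt n(\hat\Psi-N^{-1}\mathbf R^\top e_T),\qquad \sqrt n(\hat\Gamma-N^{-1}\mathbf R^\top e_A)
$$
can be written as $r'+r''$, where $[r']=o(1)$, $[r'']=o(\omega_n)$ and $\|r''\|=o_p(\mu_n)$.

*Proof.* We treat $\hat\Psi$; the argument for $\hat\Gamma$ is the same. For $\|v\|=1/\tau_n$, take $p=K_X(\mathbf 1)\tilde{\mathbf Z}v$. Lemma 2 gives $\Theta\lesssim1$, and
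$$
Nv^\top\hat\Psi=p^\top(s_T-\tilde h_3)+p^\top\Delta'+p^\top\Delta''.
$$
Apply Lemma 2 to the first term, given the $X_i$, with $x=\mathbf Rv$ and $y=e_T$. Put
$$
r''=\frac{\sqrt n}N\big\{(\tilde{\mathbf Z}-\mathbf R)^\top K_X(\mathbf 1)(h_3-\tilde h_3)+\tilde{\mathbf Z}^\top K_X(\mathbf 1)\Delta''\big\},
$$
and let $r'$ be the rest. Lemmas 1, 2 and 4 give
$$
[r']\lesssim\tau_n\varepsilon_n,\qquad [r'']\lesssim\tau_n\sqrt n\,\pi_n(4/3).
$$

Under Assumption 5(iii)(a), absorb $r''$ into $r'$. Under (b), $[r'']=o(\omega_n)$ because $\pi_n(4/3)\le\pi_n(2)$.

The supremum over $v$ lies inside the expectation defining $\pi_n$. The first term of $r''$ therefore has norm $O_p\{\tau_n\sqrt n\,\pi_n(2)\}$. For the second term, $\|K_X(\mathbf 1)\tilde{\mathbf Z}\|\le4\|\hat{\mathbf R}\|=O_p(\tau_n\sqrt N)$ by (S6). Lemma 4 then gives
$$
\|r''\|=O_p\{\tau_n\sqrt n\,N^{1/q}\pi_n(2)\}=o_p(\mu_n).\qquad∎
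$$

**Lemma 6.** For $j,j'\in\{T,A\}$,
$$
\Big\|N^{-1}\sum_i\hat R_i\hat R_i^\top\hat e_{j,i}\hat e_{j',i}-\mathbb E(R_ZR_Z^\top e_je_{j'})\Big\|=o_p(1).
$$

*Proof.* Take $p$ in Lemma 4 to consist of independent random signs. This gives $\mathbb E|\Delta'|_2^2\lesssim\varepsilon_n^2$ and $\mathbb E|\Delta''|_2^2\lesssim N\pi_n(4/3)^2$. In case (b), use instead the third bound of Lemma 4 and $\mu_n\lesssim\sqrt n$. In both cases, $|\hat s_j-s_j|_2=o_p(\tau_n^{-8})$.

Before clipping,
$$
\hat e_T-e_T=M_X(\hat s_T-s_T)+M_X(h_3-\tilde h_3)-H_Xe_T,
$$
and $\mathbb E|H_Xe_T|_2^2\lesssim\mathbb E\ell(H_X)$. The same holds for $e_A$. Let $\bar e_j$ be $e_j$ clipped at $\tau_n$, and put $z=\hat e_j-\bar e_j$. Then $|z|_2=o_p(\tau_n^{-8})$ and $|z|_\infty\le2\tau_n$.

With probability tending to one, the set $\mathcal I=\{i:|z_i|>\tau_n^{-2}\}$ has at most $\theta N$ elements, where $\theta=\tau_n^{-12}$. There are at most $(e/\theta)^{\theta N}$ such sets. A union bound in (S5) shows that the corresponding rows satisfy $\|\mathbf R_{\mathcal I}\|=O_p\{\tau_n(\sqrt m+\sqrt N\tau_n^{-5})\}$. Together with (S6),
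$$
\|\operatorname{diag}(\hat e_j)\hat{\mathbf R}-\operatorname{diag}(\bar e_j)\mathbf R\|
\le\tau_n\|\hat{\mathbf R}-\mathbf R\|+\tau_n^{-2}\|\mathbf R\|+2\tau_n\|\mathbf R_{\mathcal I}\|=o_p(\sqrt N).
$$

The vectors $(R_{Z,i}\bar e_{T,i},R_{Z,i}\bar e_{A,i})$ are independent and sub-Gaussian, with constant $O(\tau_n^2)$. By Bernstein's inequality and a net (Vershynin, 2012, Remark 5.40), their sample second-moment matrix has operator error $O_p(\tau_n^4\sqrt{m/N})=o_p(1)$.

Finally, (S2) gives $\mathbb E\{(v^\top R_Z)^2(e_j-\bar e_j)^2\}\lesssim\tau_n^{-2}$ for unit $v$. Clipping therefore changes the population matrix by $o(1)$. ∎

## S3 Proof of Theorem 1

Put $s_n=\mu_n\omega_n=(\mu_n^2+m)^{1/2}$ and $\sigma_n^2=\mu_n^2\{1+L\mathcal V_n/(L-1)\}$. Assumption 4 gives $\sigma_n\asymp s_n=o(\mu_n^2)$. Write $\hat\psi_k=\hat\Psi_k-\beta_0\hat\Gamma_k$, and let $\bar\psi_k,\bar g_k$ denote fold averages.

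**Step 1: products across folds.** By Lemma 5, $\sqrt n\,\hat\Gamma_l$ is a sum of vectors of the four types below. The vector $\sqrt n\,\hat\psi_l$ involves only the last three.

| Type | Euclidean norm | $[\,\cdot\,]$ |
|---|---|---|
| signal $\sqrt n\,\Gamma$ | $O(\mu_n)$ | not needed |
| noise, a scaled centered average | $O_p(\sqrt m)$ | $O(1)$ |
| $r'$ | $o_p(\sqrt m)$ | $o(1)$ |
| $r''$ | $o_p(\mu_n)$ | $o(\omega_n)$ |

Let $x,y,P$ be independent, with $\|P\|=O_p(1)$. The conditional Chebyshev inequality shows that $x^\top Py$ is both $O_p(\|x\|[y])$ and $O_p([x]\|y\|)$. This gives the following orders:

- noise with signal or noise is $O_p(s_n)$;
- $r'$ with any type is $O_p(s_n)\,o(1)$;
- $r''$ with signal or $r''$ is $O_p(\mu_n)\,o(\omega_n)$;
- $r''$ with noise is $o_p(\mu_n)$.

Every product containing $r'$ or $r''$ is thus $o_p(s_n)$. If $\|P\|=o_p(1)$, the products in the first line are also $o_p(s_n)$.

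**Step 2: expansion.** Step 1 with $P=I$ gives
$$
\tilde\beta-\beta_0=\frac{O_p(s_n)}{n\|\Gamma\|^2+O_p(s_n)}=o_p(1).
$$
By Lemma 6, $\|\hat\Sigma-\Sigma\|+\|\hat\Pi-\Pi\|=o_p(1)$. We can write
$$
\hat D_{lk}=\hat\Sigma^{-1}\{I+(\tilde\beta-\beta_0)\hat\Pi\}\hat\Gamma_l-\hat\Sigma^{-1}\hat\Pi\hat\psi_l.
$$
The two coefficient matrices are independent of folds $l$ and $k$. They converge in operator norm to $\Sigma^{-1}$ and $\Sigma^{-1}\Pi$. With $D_l=\Sigma^{-1}(\Gamma+\bar g_l)$, Step 1 yields
$$
\begin{gathered}
n\hat D_{lk}^\top\hat\psi_k=nD_l^\top\bar\psi_k+o_p(s_n),\qquad 
n\hat D_{lk}^\top\hat\Gamma_k=\mu_n^2\{1+o_p(1)\},\\
\sqrt n\,\|\hat D_{lk}-D_l\|=o_p(s_n).
\end{gathered}\tag{S7}
$$
Averaging over pairs gives $\mu_n^2(\hat\beta-\beta_0)=\{S_n+o_p(s_n)\}\{1+o_p(1)\}$, where
$$
S_n=\sum_{j=1}^n\Gamma^\top\Sigma^{-1}\psi_j+\frac L{(L-1)n}\sum_{i\not\sim j}g_i^\top\Sigma^{-1}\psi_j.
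$$
The last sum runs over the $n^2(L-1)/L$ ordered pairs in different folds. Since $\mathbb Eg=0$ and $\mathbb Eg\psi^\top=0$, all summands are uncorrelated. Hence $\operatorname{Var}S_n=\sigma_n^2$.

**Step 3: normality.** Let $\zeta_j=(\psi_j,g_j)$, with covariance $\Omega$. By (S2), $\|\Omega\|\lesssim1$ and $\mathbb E(v^\top\zeta)^4\lesssim\tau_n^4\|v\|^4$. In particular, $\mathbb E\|\zeta\|^4\lesssim\tau_n^4m^2$.

Consider any vector $a=a_0+n^{-1}P\sum_{i\in\mathcal I}\zeta_i$, where $a_0,P,\mathcal I$ are nonrandom, $\|a_0\|^2\lesssim\mu_n^2/n$ and $\|P\|\lesssim1$. Let $P'$ be a bounded nonrandom symmetric matrix. Separating the linear, off-diagonal and diagonal terms gives
$$
\mathbb E\|a\|^2\lesssim\frac{s_n^2}n,\qquad 
\operatorname{Var}(a^\top P'a)\lesssim\frac{\mu_n^2+m+\tau_n^4m^2/n}{n^2}=o\Big(\frac{s_n^4}{n^2}\Big). \tag{S8}
$$
Taking $P'=I$ shows that $\mathbb E\|a\|^4\lesssim s_n^4/n^2$.

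Grouping each pair by its larger index writes $S_n=\sum_ja_j^\top\zeta_j$. Each $a_j$ has the form above, with $\mathcal I=\{i<j:i\not\sim j\}$. This is a martingale sum.

Its conditional variance $\sum_ja_j^\top\Omega a_j$ has mean $\sigma_n^2$. By (S8) and Minkowski's inequality, its standard deviation is $o(s_n^2)$. Also,
$$
\sigma_n^{-4}\sum_j\mathbb E(a_j^\top\zeta_j)^4\lesssim\tau_n^4/n\to0.
$$
These are the variance and Lyapunov conditions of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1). Thus $S_n/\sigma_n\to N(0,1)$. Consistency follows from $\sigma_n=o(\mu_n^2)$.

**Step 4: the standard error.** Let $\bar D_k=(L-1)^{-1}\sum_{l\ne k}D_l$. The variable $n\bar D_k^\top\Sigma\bar D_k$ has mean $\sigma_n^2$. By (S7) and (S8), $n\hat D_k^\top\hat\Sigma\hat D_k=\sigma_n^2\{1+o_p(1)\}$. Substitution in (4) gives $\widehat{\mathrm{se}}^{\,2}=\sigma_n^2\mu_n^{-4}\{1+o_p(1)\}$. ∎

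## S4 Proofs of the corollaries

### S4.1 Corollary 1

With $H=0$, stability follows from boundedness. The quantity $\varepsilon_n$ is bounded by a multiple of the largest $L^4$ error. In the third row of triples, bound $|v^\top(f-\tilde f)|$ by $\|f-\tilde f\|$.

For a bounded function $z$ of one observation,
$$
\mathbb E|z|_2^4\lesssim\|z\|_{L^2}^4+\|z\|_{L^2}^2/N.
$$
Let $\bar r$ be the left side of (5). Since $\omega_n\ge1$, we obtain
$$
\pi_n(2)\lesssim\bar r+\bar r^{1/2}n^{-1/4}=o(\omega_n/\sqrt n).
$$
Also $\omega_n=o(\mu_n)$. Assumption 5 therefore holds in case (b), without the factor $n^{-1/q}$, when $\tau_n$ diverges slowly enough. ∎

### S4.2 Corollary 2

**Construction.** Consider any collection of at most $N$ points in $[0,1]^d$, where $1\le d=o(\log n)$. Put
$$
h=(\log n)^{-20},\qquad b=\lceil4^d(\log n)^{22}\rceil,\qquad N_0=\exp\{(\log b\,\log n)^{1/2}\}.
$$
Then $N_0=n^{o(1)}$, and $N_0$ eventually exceeds every fixed power of $b$. While $R>N_0$ points remain unassigned, repeat the following steps, breaking ties by index.

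1. Divide the unit cube into $\lfloor(R/b)^{1/d}\rfloor^d$ equal cubes. One contains at least $b$ unassigned points, and we select $b$ of them. Its side $l$ satisfies $l^d\le2^db/R$.
2. Let $F$ contain, for the selected points, all monomials of degree at most $d$ centered at a corner of this cube. It has $\binom{2d}d\le4^d$ columns. Form $H=F(F^\top F+n^{-2}I)^{-1}F^\top$.
3. If some point has leverage above $h$, return it to the unassigned pool and recompute $H$. Continue until no such point remains. The surviving points form a block.

Step 3 is a regularized form of the outlier removal of Dunagan and Vempala (2004). Each removal multiplies $\det(F^\top F+n^{-2}I)$ by at most $e^{-h}$. The logarithm of this determinant can fall by at most $4^d\log(1+bn^2)$. For large $n$, fewer than $b$ points are removed, so the block is nonempty.

Let the smoother be block diagonal, and zero on the points left at the end, of which there are at most $N_0$. Its leverage is at most $h$.

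**Approximation.** Let $z$ have relative smoothness $\alpha$. Take its Taylor polynomial of degree $\min(s,d)$ at the corner of a selected cube. Because $\sum_{|a|=j}1/a!=d^j/j!$, the coefficient vector has norm at most $Be^d$. The remainder on the cube is at most $Be^{2d}l^{\alpha d}$.

The ridge residual satisfies $\|MF\|\le1/n$. On a block formed when $R$ points remained, it follows that
$$
|Mz|_\infty\le\sqrt b\,Be^{3d}(b/R)^\alpha+Be^d/n\le2Bb^5R^{-\alpha}.
$$
On that block, the $\ell_4$ operator norm of $M\operatorname{diag}(Mz)$ is at most $2Bb^6N_0^{-\alpha}\to0$. On the leftover points it is at most $B$. This proves stability.

Number the leftover points first, followed by the blocks in reverse order of formation. For large $n$ we then have $|(Mz)_j|\le2BN_0j^{-\alpha}$ for every $j$. If $z'$ has relative smoothness $\alpha'$, summation gives
$$
|Mz|_4\le n^{o(1)-\min(\alpha,1/4)},\qquad 
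|Mz\circ Mz'|_p\le n^{o(1)-\min(\alpha+\alpha',1/p)}.
$$
These bounds are deterministic. They hold for every risk set and uniformly over the Hölder balls.

**Conclusion.** We have $\varepsilon_n\lesssim(\log n)^{-10}$, so Assumption 5(ii) holds. Let $\bar\alpha$ be the left side of (6). If $\bar\alpha>1/2$, case (a) holds.

Otherwise, (6) gives $\sqrt n\,\pi_n(2)\le\omega_nn^{-c}$ for some $c>0$ and all large $n$. As $R_A$ is bounded, we may take $q>2/c$. Case (b) follows because $\omega_n=o(\mu_n)$. ∎

### S4.3 Corollary 3

We use the following consequence of Oliveira (2016, Theorem 1.1). Let independent, identically distributed vectors in dimension $k=o(N)$ satisfy $\mathbb E(v^\top x)^4\lesssim\{\mathbb E(v^\top x)^2\}^2$ for all $v$. Then $N^{-1}\sum_ix_ix_i^\top\succeq\frac12\mathbb Exx^\top$ with probability tending to one.

Hence, with probability tending to one, all our Gram matrices are at least $NI/(2B)$. This includes those of all risk sets with $t\le t_0$. On this event the leverages are at most $2B^2k/N$.

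For the analysis, replace a smoother by zero whenever its Gram matrix violates the bound. Also replace every working function except $\tilde Q_t$ by the truth. On the event above the estimator is unchanged, because the residual matrices annihilate these functions.

For the modified estimator every $\rho$ is zero. Stability is therefore immediate, and $\pi_n=0$. It remains to bound $M_t\chi$ for $\chi=Q_t-\tilde Q_t$.

If the smoother is zero, $|M_t\chi|_4\le|\chi|_4$. Otherwise, deleting one subject leaves a Gram matrix of at least $NI/(3B)$ for large $n$. For $i$ at risk,
$$
(M_t\chi)_i=(1-H_{t,ii})\{\chi_i-b_W(W_i)^\top\hat\theta_{-i}\},
$$
where $\hat\theta_{-i}$ is the least-squares coefficient computed without subject $i$. Set $\hat\theta_{-i}=0$ when its own Gram matrix is not at least $NI/(3B)$.

Then $\hat\theta_{-i}$ is independent of subject $i$, and $\|\hat\theta_{-i}\|^2\le3BN^{-1}\sum_{j\ne i}\chi_j^2$. The fourth-moment condition gives $\mathbb E|M_t\chi|_4^4\lesssim r_Q^4$. Thus $\varepsilon_n\lesssim\sqrt{k/n}+r_Q\to0$, and Theorem 1 applies. ∎

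## S5 Proof of Theorem 2

**Design.** Write $\eta=\eta_n$ and let $d$ be the dimension of $W$. For large $k$, consider the grid $\{(j-1/2)/k:1\le j\le k\}$. For $x$ uniform on this grid, let $v=\operatorname{Var}x$ and $v'=\operatorname{Var}\{(x-1/2)^2\}$. These tend to $1/12$ and $1/180$.

Put $R_A=A-1/2$. Give $W$ the following probability mass function on the product grid:
$$
k^{-d}\{1+\eta(Z_1-1/2)(R_A^2-v)\}.
$$
Then $V$ is uniform, $\mathbb E(A\mid V)=1/2$, and
$$
\sigma^2(V):=\operatorname{Var}(A\mid V)=v+\eta v'(Z_1-1/2).
$$

Put $\phi=R_Av'(Z_1-1/2)/\sigma^2(V)$, so that $|\phi|\le1$. Let $U\in\{-1,1\}$ satisfy
$$
\mathbb E(U\mid W)=R_Av/\sigma^2(V)=R_A-\eta\phi.
$$
Bayes' rule gives $U\perp V$ and $\mathbb E(A\mid V,U)=1/2+vU$.

**Outcome and censoring.** Take $a,b>0$ with $a$, $b$ and $ab/\eta$ below a small constant. Attach a sign $\iota_w$ to each grid point $w$. Under hypothesis $\pm$, set $\beta_0=\pm ab/\eta$.

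Let $T\in\{0,1,2\}$ have the law determined by
$$
P(T>0\mid W,U)=p:=\tfrac23(1+\iota_Wb),\qquad 
\mathbb E(T\mid W,U)=1+\beta_0(R_A-U).
$$
Model (1) holds, and $\theta:=\mathbb E(T\mid W)=1\pm ab\phi$.

Independently of $(T,U)$ given $W$, let $C=\infty$ with probability
$$
G_\infty=\frac{1\pm\iota_Wa\phi}{2\theta}.
$$
Otherwise let $C$ be uniform on $(0,1)$. With $\nu$ uniform on $(0,1)$, for $t\in(0,1)$ we have
$$
\lambda_t=\frac{1-G_\infty}{1-t(1-G_\infty)}=\frac1{2-t}+O(a),\qquad 
Q_t=\frac\theta p=\frac32+O(b). \tag{S9}
$$

**The assumptions.** Direct calculation gives $f_j=h_1=1/2$, $h_2=1$, $h_3=0$, $h_4=v$ and $\Gamma=(\eta vv',0,\dots,0)^\top$. Assumptions 1–3 hold with absolute constants.

Put $e=e_T-\beta_0e_A$. We have $\mathbb E(e_A^2\mid V)\gtrsim1$ and
$$
\operatorname{Var}(e\mid W)\ge R_A^2\operatorname{Var}(T\mid W)\gtrsim R_A^2.
$$
Since $e_A$ is a function of $W$, the second-moment matrix of $(e_A,e)$ given $V$ has determinant bounded below. Its trace is bounded, so its smallest eigenvalue is bounded below too.

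Hence $\Sigma\succeq c'I$ and $\Lambda+\Gamma\Gamma^\top\succeq c'I$ for some $c'>0$. This gives $\mu_n^2\asymp n\eta^2$ and Assumption 4.

**Distance between the mixtures.** Draw the signs independently and uniformly. The law of the $W_i$ is the same under both hypotheses. Given the $W_i$, data from different grid points are independent.

An observed censoring time is uniform under every law. It therefore suffices to record whether a subject fails at $0$, is censored, fails at $1$, or fails at $2$. The four probabilities are
$$
1-p,\qquad p-pG_\infty,\qquad 2pG_\infty-\theta G_\infty,\qquad \theta G_\infty-pG_\infty.
$$
They are bounded away from zero. Under either hypothesis, the sign averages of $p$, $pG_\infty$ and $\theta G_\infty$ are $2/3$, $1/3$ and $1/2$. A grid point with one subject therefore has the same law under both mixtures.

At a grid point with $r\ge2$ subjects, let $F(a,b)$ be the mixture probability of a given outcome pattern under $+$. Its probability under $-$ is $F(-a,b)$. Symmetry of the sign gives $F(a,b)=F(-a,-b)$, so
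$$
2\{F(a,b)-F(-a,b)\}=F(a,b)-F(-a,b)-F(a,-b)+F(-a,-b).
$$
The right side is a mixed second difference of an average of products of $r$ smooth factors. It is at most $c_2^rab$ in absolute value. The chi-square divergence at this point is thus at most $c_3^ra^2b^2$, where $c_2,c_3$ are absolute constants.

A grid point receives $r$ subjects with probability at most $(2nk^{-d})^r/r!$. If $k^d\ge n$, the Kullback–Leibler divergence between the two mixtures is at most
$$
k^da^2b^2\sum_{r\ge2}\frac{(2c_3nk^{-d})^r}{r!}\lesssim n^2k^{-d}a^2b^2. \tag{S10}
$$
When the divergence is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Testing the sign of $\check\beta$ then gives
$$
\sup_PP(|\check\beta-\beta_0|\ge ab/\eta)\ge1/4.
$$

**Part (i).** For a small constant $c_0$, take
$$
b=c_0r_Q,\qquad a=c_0\min\{r_\lambda,\eta/r_Q\},\qquad k\ge n^2.
$$
By (S9), the required errors hold for $\tilde\lambda_t=1/(2-t)$ and $\tilde Q_t=3/2$. The divergence in (S10) is $O(c_0^4)$, and
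$$
ab/\eta\asymp\min\{1,\sqrt n\,r_\lambda r_Q/\mu_n\}.
$$

**Part (ii).** Take $k=\lceil n^{2/\{d(1+2\bar\alpha)\}}\rceil$, so that $k^d\ge n$. Use the same $a,b$, with $r_\lambda=k^{-d\alpha_\lambda}$ and $r_Q=k^{-d\alpha_Q}$. The divergence is again $O(c_0^4)$, and $r_\lambda r_Q\asymp n^{-2\bar\alpha/(1+2\bar\alpha)}$.

Extend $w\mapsto\iota_w$ to the cube by disjoint smooth bumps of width $1/k$. Then $a\iota$ and $b\iota$ have bounded Hölder norms of orders $d\alpha_\lambda$ and $d\alpha_Q$. The function $\phi$ is smooth, with derivatives bounded uniformly in $n$.

By (S9), $\lambda_t$ is a smooth function of $(a\iota\phi,ab\phi)$, and $Q_t$ is a smooth function of $(b\iota,ab\phi)$. Both have the stated relative smoothness for a fixed $B$. ∎
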